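\documentclass[conference,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{On the Secrecy Capacity of Degraded Parallel Relay-Eavesdropper Channels with Ordered Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete memoryless parallel relay-eavesdropper channel under three conditions on each subchannel: the relay hears only the source, both receivers are degraded with respect to the relay, and one receiver is less noisy than the other. The stronger receiver may change between subchannels. We give a single-letter rate $R^*$ and show that the secrecy capacity satisfies $R^*\le C_s\le R^*+\nu$, where $\nu$ is the entropy of the source-to-relay noise that is hidden from the eavesdropper. This determines $C_s$ when the source-to-relay links are noiseless or the eavesdropper knows their noise. The term $\nu$ is sharp in two senses. First, the gap $C_s-R^*$ can be arbitrarily close to $\nu$. Second, no algorithm approximates $C_s$ on this class to within any computable sublinear function of $\nu$. This holds even when the relay and the destination are one terminal, so that the model is a two-party degraded wiretap channel with a jamming receiver.
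\end{abstract}

\section{Introduction}
Degradedness gives single-letter capacity formulas for the relay channel \cite{CEG} and for the wiretap channel \cite{Wyner}, and the second formula extends to less noisy receivers \cite{CK}. Lai and El Gamal \cite{LEG} joined the two models. In their relay-eavesdropper channel a trusted relay can decode and forward the message (DF), or forward noise to confuse the eavesdropper (NF).

Awan, Zaidi and Vandendorpe \cite{AZV,AZVj} introduced the parallel version, with a choice between DF and NF on each subchannel, and stated a capacity formula for degraded subchannels. That formula allows a prefix channel which couples the two inputs, and it can exceed the capacity (Section \ref{sec:ex}). The secrecy capacity of the degraded relay-eavesdropper channel is listed as unknown in \cite{Dai}.

In this paper, we study degraded parallel channels in which the relay hears only the source, the eavesdropper is also degraded with respect to the relay, and the two receivers are ordered on each subchannel. We show that one quantity controls how far a formula can go. It is the entropy $\nu$ of the noise on the source-to-relay (S-R) links that the eavesdropper does not see.

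We first establish upper and lower bounds that differ by $\nu$. For $\nu=0$ they give the secrecy capacity. In that case independent inputs across the subchannels are optimal, but the relay may have to use DF and NF on the same subchannel. The code builds on \cite{WvdM} and \cite{LEG}. For one subchannel with a perfect S-R link, a rate of the same form follows from the inner bound of Helal, Bloch and Nosratinia \cite{HBN} for cribbing encoders. The main new step here is the converse. Like the dependence balance bounds \cite{HW}, it uses the independence of the inputs given a common past.

We then show that the hidden noise can be worth its full entropy, and that no algorithm can reduce the error to a computable $o(\nu)$. Thus the class as a whole has no computable capacity formula. In the channels used for this result the destination sees exactly what the relay receives and sends, and the eavesdropper sees a function of it. They are wiretap channels with a full-duplex jamming receiver, a model going back to \cite{LEGP}.

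Uncomputability has recently been proved for the ordinary capacity of Gaussian relay networks by Wydaeghe \cite{Wyd}, who also reports a result of Peng for the general relay channel. Our channels are different in that their ordinary capacity is that of a point-to-point link. We reduce from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}. The main step shows that every good code must pass the hidden noise from earlier to later channel uses along a permutation. Rigidity of this kind is known in secure non-interactive simulation \cite{KMN}, and our proof uses a large-alphabet analogue of the theorem of Friedgut, Kalai and Naor \cite{FKN}.

All alphabets are finite. We write $[n]=\{1,\dots,n\}$, and $h_2$ for the binary entropy function. Logarithms have base 2.

\section{The Parallel Relay-Eavesdropper Channel}
On subchannel $l\in[L]$, the source and the relay send $X_{1l}$ and $X_{2l}$. The relay, the destination and the eavesdropper receive $Y_{1l}$, $Y_l$ and $Z_l$. The channel is memoryless, with transition law
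\begin{equation}\label{law}
\prod_{l=1}^L p(y_{1l}|x_{1l})\,p(y_l,z_l|y_{1l},x_{2l}).
\end{equation}
We assume that the receivers are \emph{ordered}. That is, there is a set $\mc A\subseteq[L]$ such that, for all $V\to(Y_{1l},X_{2l})\to(Y_l,Z_l)$,
\begin{equation}\label{order}
\begin{aligned}
I(V;Y_l)&\ge I(V;Z_l)\quad\text{if } l\in\mc A,\\
I(V;Y_l)&\le I(V;Z_l)\quad\text{if } l\in\mc A^c.
\end{aligned}
\end{equation}
A symbol without the index $l$ refers to all subchannels.

The source maps a uniform message $W$ of rate $R$ to $X_1^n$ by a stochastic encoder. The relay input at time $i$ is a function of $Y_1^{i-1}$ and of private randomness. The destination estimates $W$ from $Y^n$. The rate $R$ is achievable if the error probability and $I(W;Z^n)/n$ can both be made to vanish. The secrecy capacity $C_s$ is the supremum of achievable rates.

By Fano's inequality, an achievable rate satisfies
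\begin{equation}\label{fano}
nR\le I(W;Y^n)-I(W;Z^n)+o(n).
\end{equation}
Conversely, a fixed relay encoder of length $n$ defines an ordinary wiretap channel with input $X_1^n$. Hence, by \cite{CK}, for every $V\to X_1^n\to(Y^n,Z^n)$,
\begin{equation}\label{block}
nC_s\ge I(V;Y^n)-I(V;Z^n).
\end{equation}

We define the \emph{hidden noise} of the channel as $\nu=\sum_l\nu_l$, where
\begin{equation}
\nu_l=\max_{p(x_{1l})p(x_{2l})}H(Y_{1l}|X_{1l},Z_l).
\end{equation}

\section{Bounds on the Secrecy Capacity}
For $l\in\mc A$ and a law $p(q_l,u_l)p(x_{1l}|u_l)p(x_{2l}|u_l)$, put
\begin{align*}
D_l&=I(X_{1l}X_{2l};Y_l|Q_l)-I(X_{1l}X_{2l};Z_l|Q_l),\\
K_l&=I(X_{1l};Y_{1l}|U_l)-I(U_lX_{1l};Z_l|Q_l).
\end{align*}
For every $l$, put
\[
\kappa_l=\max_{p(x_{1l})p(x_{2l})}\big[I(X_{1l};Y_{1l})-I(X_{1l};Z_l)\big].
\]
Conditioning on $U_l$ shows that $K_l\le\kappa_l$. Define
\begin{equation}\label{Rstar}
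R^*=\max\min\Big\{\sum_{l\in\mc A}D_l,\ \sum_{l\in\mc A}K_l+\sum_{l\in\mc A^c}\kappa_l\Big\},
\end{equation}
where the maximum is over one such law for each $l\in\mc A$.

Given $Q_l=q$, the pair $(D_l,K_l)$ depends only on the input law and on the average over $U_l$ of $I(X_{1l};Y_{1l})+H(Z_l|X_{1l})$. By Carath\'eodory's theorem, it suffices that $Q_l$ take $3$ values and $U_l$ take $3(|\mc X_{1l}||\mc X_{2l}|+1)$ values. So $R^*$ is computable.

\subsection{Upper bound}
\begin{theorem}\label{th:up}
Under \eqref{law} and \eqref{order}, $C_s\le R^*+\nu$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:up}.
\end{IEEEproof}

\subsection{Achievable secrecy rate}
\begin{theorem}\label{th:low}
Under \eqref{law} and \eqref{order}, $C_s\ge R^*$.
\end{theorem}
\begin{IEEEproof}
By grouping channel uses and approximating $p(q_l)$ by rationals, we may take each $Q_l$ constant. In this proof $U,X_1,X_2,Y_1,Y,Z$ denote vectors over $\mc A$, with independent components. Put $X=(X_1,X_2)$ and
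\[
a=I(X_1;Y_1|U),\quad \kappa=\sum_{l\in\mc A^c}\kappa_l,\quad e=I(X_2;Z|UX_1).
\]
By \eqref{order}, $e\le I(X_2;Y|UX_1)$. Since $I(UX_1;Z)+e=I(X;Z)$, the rate to be achieved is
\[
\min\{I(X;Y),\,a+\kappa+e\}-I(X;Z).
\]
Suppose that it is positive. Choose nonnegative rates $R'<a$, $R''<\kappa$ and $R_J<e$, taking a rate to be zero if its bound is zero. Choose them so that their sum is just below the minimum above.

\emph{Encoding.} We use $B+1$ blocks of length $n$. The source has independent uniform indices $\mu_b=(\mu_b',\mu_b'')$, $b\in[B]$, of rates $(R',R'')$. The indices $\mu_0$ and $\mu_{B+1}$ are fixed. The relay draws private uniform indices $j_b$ of rate $R_J$. For each block, draw codewords $u^n(\mu)$ from $p(u)$. On each of them, draw $x_1^n(\mu,\mu')$ from $p(x_1|u)$ and $x_2^n(\mu,j)$ from $p(x_2|u)$.

In block $b$, on $\mc A$, the source sends $x_1^n(\mu_{b-1},\mu_b')$ and the relay sends $x_2^n(\mu_{b-1},j_b)$, using its estimate of $\mu_{b-1}$. On $\mc A^c$ the relay sends i.i.d.\ symbols, and the source sends $\mu_b''$ to the relay with a wiretap code. As $R''<\kappa$, this code can be reliable with leakage $o(n)$.

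\emph{Decoding.} By the packing lemma \cite{EGK}, the following decoders have vanishing error probability.
\begin{itemize}
\item The relay finds $\mu_b'$ given $\mu_{b-1}$, since $R'<a$.
\item The destination, working backwards, finds $(\mu_{b-1},j_b)$ given $\mu_b$. This uses $R'+R''+R_J<I(X;Y)$ and $R_J<I(X_2;Y|UX_1)$.
\item A receiver given the eavesdropper's output and all the $\mu_b$ finds $j_b$, since $R_J<e$.
\end{itemize}

\emph{Leakage.} Assume that the relay uses the true $\mu_{b-1}$. For fixed $B$ this changes each information term by $o(n)$. Write $\mu$ and $j$ for the lists of indices, and $\mathbf Z,\mathbf Z'$ for the eavesdropper's outputs on $\mc A,\mc A^c$. Condition on the random codebook. The wiretap codes give $I(\mu;\mathbf Z')=o(n)$, and
\begin{align*}
I(\mu;\mathbf Z|\mathbf Z')&=I(\mu,j;\mathbf Z|\mathbf Z')-I(j;\mathbf Z|\mu,\mathbf Z')\\
&\le n(B+1)\big[I(X;Z)-R_J\big]+o(n).
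\end{align*}
The first term is bounded by memorylessness, since every input pair has law $p(x_1,x_2)$. The second is bounded using the third decoder.

The destination obtains $nB(R'+R'')-o(n)$ bits about $\mu$. Apply \eqref{block} with $V=\mu$ to a codebook that is at least as good as the average. Letting $n$ and then $B$ grow gives $C_s\ge R'+R''+R_J-I(X;Z)$.
\end{IEEEproof}

\begin{corollary}\label{cor}
Suppose that \eqref{law} and \eqref{order} hold, and that $Y_{1l}$ is a function of $(X_{1l},Z_l)$ for every $l$. Then $C_s=R^*$.
\end{corollary}

\begin{remark}
Corollary \ref{cor} covers deterministic S-R links. It also covers links whose only randomness is a state seen by the eavesdropper, such as packet erasure links with a public erasure pattern.
\end{remark}

\begin{remark}
In a parallel wiretap channel, the subchannels on which the eavesdropper is less noisy are useless \cite{LPS}. Here each of them adds $\kappa_l$ to the second term of \eqref{Rstar}, because the relay can jam it while listening.
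\end{remark}

\section{Channels with Hidden Noise}
Theorems \ref{th:up} and \ref{th:low} approximate $C_s$ with an error linear in $\nu$. We now show that no algorithm attains a computable sublinear error.

Let $\mc N$ be the class of channels \eqref{law} with $L=1$ and rational transition probabilities, in which $Y=(Y_1,X_2)$ and $Z$ is a function of $Y$. These channels satisfy \eqref{order}.

\begin{theorem}\label{th:unc}
Let $f:\mathbb N\to\mathbb N$ be computable and nondecreasing, with $f(k)/k\to0$. No algorithm returns, for every channel in $\mc N$, a rational number within $f(\lceil\nu\rceil)$ of $C_s$. In particular, no algorithm approximates $C_s$ on $\mc N$ to within a fixed number of bits.
\end{theorem}

\subsection{Subgroup tests}
A \emph{test} consists of a finitely generated free group, a finite set $\mc K$ of its elements, and a function $\Phi$ from the subsets of $\mc K$ to the rationals in $[0,1]$. Its \emph{sofic value} is
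\[
\val=\sup\frac1{|\Xi|}\sum_{\xi\in\Xi}\Phi(\{g\in\mc K:g\xi=\xi\}),
\]
where the supremum is over all actions of the group on finite sets $\Xi$. The subgroup tests of \cite{BCLV} with rational weights take this form after averaging over their challenges.

We use the following result of \cite{BCLV} and its companion \cite{BCV}. \emph{No algorithm, given a test and a rational $\delta>0$, returns its sofic value to within $\delta$.}

\begin{proposition}\label{prop}
From a test and a rational $\delta>0$, one can compute a channel in $\mc N$ and positive integers $r,\Delta$ such that
\[
\big|(C_s-r)/\Delta-\val\big|\le\delta .
\]
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{th:unc}]
Regard $k$ uses of this channel as one use. The new channel is in $\mc N$. Its secrecy capacity is $kC_s$, because $k$ codes can be run side by side, and each of its codes is a code for the original channel. Its hidden noise is at most $k\lceil\log|\mc Y_1|\rceil$. Search for $k$ with $f(k\lceil\log|\mc Y_1|\rceil)\le\delta k$. An algorithm as in the theorem would give $C_s$ to within $\delta$, and so $\val$ to within $2\delta$. This is impossible.
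\end{IEEEproof}

\subsection{The channel}
The construction extends the example of Section \ref{sec:sharp}, which may be read first.

\emph{Labels and weights.} Let $\mc V$ consist of the identity $e$, the generators, their inverses, and all prefixes of the reduced words in $\mc K$, including these words. There are $P=2|\mc V|$ \emph{ports} $(g,+)$ and $(g,-)$, $g\in\mc V$. Let $t\ge2$ be a power of two with
\begin{equation}\label{t}
\frac1t\sum_{g\in\mc K}(20|g|+3)\le\frac\delta2,
\end{equation}
where $|g|$ is the word length. A \emph{tag} is an element of $[t]$, and a \emph{label} is an element of $\mc V\times[t]\times[t]^{\mc V}$.

Number the labels $0,\dots,\lambda-1$, and put $m=2\lambda-1$. Label number $c$ has \emph{weight} $c$ on a $+$ port and weight $m-c$ on a $-$ port. A weight thus determines both the sign and the label.

\emph{Sizes.} Let $\gamma=1+(1+|\mc V|+|\mc V|^2)\log t$. Let $\Delta\ge2\gamma/\delta$ be an integer for which $\Delta\Phi$ is integer valued. Put
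\begin{gather*}
\Gamma=\Delta+\gamma+1,\quad u=408(m+1)^2\Gamma t,\quad q=2^{(m+1)u},\\
w=u(6\Gamma+P\log q),\quad r=P(qw+\log q).
\end{gather*}
Note that $\Gamma\ge P$ and $\Gamma\ge\Delta+2$. An \emph{address} is a string of $m+1$ \emph{units} of $u$ bits each. An \emph{array} has $q$ cells of $w$ bits, one for each address.

\emph{Source input.} For each port, the source sends a \emph{probe} array and a \emph{check} array. It also sends a string $M$ of $P\log q$ bits and a string $S$ of $\Delta$ bits.

\emph{S-R link.} The link draws a tag $\tau$ and one address for each port, all independent and uniform. The output $Y_1$ consists of these, the addressed cell of each probe array, all the check arrays, $M$ and $S$.

\emph{Relay input.} For each port, the relay names an address and guesses that cell of the check array. It also names tags $\theta_g$ and $\theta_{g,h}$ for $g,h\in\mc V$. Its input alphabet is restricted by
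\begin{equation}\label{rel}
\theta_{g,h}=\theta_{g',h'}\quad\text{whenever } hg=h'g'.
\end{equation}
The \emph{score} of the input is $\phi=\Phi(\{g\in\mc K:\theta_g=\theta_e\})$.

\emph{Pad.} On the ports $(g,\pm)$, the probe has label $(g,\tau,(\theta_h)_h)$ and the check has label $(g,\theta_g,(\theta_{g,h})_h)$. Let $c$ and $c'$ be their weights on a given port. That port contributes the last $c$ units of its drawn address and the first $m+1-c'$ units of its named address. The pad $G$ is the concatenation of these contributions. The probe weights and the check weights each sum to $m|\mc V|$, so $G$ has exactly $P\log q$ bits.

\emph{Outputs.} Call a channel use \emph{good} if all guesses are right. In a good use, $Z$ consists of $M\oplus G$ and the first $\Delta(1-\phi)$ bits of $S$. In a bad use, $Z=Y_1$. The two kinds of output are distinguishable. Finally, $Y=(Y_1,X_2)$. This channel is in $\mc N$.

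\subsection{Proof of Proposition \ref{prop}}
\textbf{Upper Bound}: Appendix \ref{app:rig} shows that $C_s\le r+\Delta(\val+\delta)$.

\textbf{Lower Bound}: Fix an action on $\Xi$. Index $n=\ell|\Xi|$ channel uses by $(\xi,b)\in\Xi\times[\ell]$, in order of increasing layer $b$. Put $\pi_g(\xi,b)=(g\xi,b-1)$.

The source draws all probe arrays and all strings $M,S$ independently and uniformly. Its check array on port $(g,\pm)$ at time $i$ repeats the probe array of that port at time $\pi_g i$. The relay names the address drawn there and the cell it received. In the first layer, all check arrays, named addresses and guesses are zero. Thus every use is good.

At time $i$ the relay names $\theta_g=\tau(\pi_g i)$ and $\theta_{g,h}=\tau(\pi_h\pi_g i)$, where tags in layers $b\le0$ are taken to be $1$. This satisfies \eqref{rel}. Each check outside the first layer then has the same weight as the probe that it repeats. So the pads contain every address drawn in the first $n'=(\ell-1)|\Xi|$ uses.

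The destination learns every $M$ and $S$, and the probe arrays of these $n'$ uses. Since the tags are independent of $X_1^n$,
\begin{align*}
I(X_1^n;Y^n)&\ge n'Pqw+n(P\log q+\Delta),\\
I(X_1^n;Z^n)&\le H(Z^n|\tau^n)-H(Z^n|X_1^n,\tau^n)\\
&\le(n-n')P\log q+\Delta\sum_i(1-\E\phi_i).
\end{align*}
By \eqref{block}, $nC_s\ge n'r+\Delta\sum_i\E\phi_i$.

At time $(\xi,b)$ with $b\ge2$, the score is $\Phi(\{g\in\mc K:g\xi=\xi\})$, except when tags coincide by chance. That has probability at most $|\mc K|/t\le\delta$. Letting $\ell\to\infty$ and optimizing the action gives
\begin{equation}\label{lowb}
C_s\ge r+\Delta\max\{0,\val-\delta\}.
\end{equation}
This proves the proposition. \hfill$\blacksquare$

\begin{remark}
Theorem \ref{th:unc} concerns algorithms for the whole class. We do not exhibit one channel whose secrecy capacity is a noncomputable number. We also leave open the smallest computable error of the form $c\nu+O(1)$. Theorems \ref{th:up} and \ref{th:low} attain $c=1/2$.
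\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Mode selection is suboptimal}
Let $L=1$, with binary inputs and $Y_1=X_1$. Let $Z$ be $T=X_1\oplus X_2$, erased with probability $1/2$, and let $Y=(X_2,Z)$. Independent uniform inputs give $D_1=K_1=1$. As the source input is binary, $C_s=1$.

The NF rate is at most $\max I(X_1;Y|X_2)=1/2$. For DF, let $V=(V_1,V_2)$, with a prefix $p(x_1|v_1,v_2)p(x_2|v_2)$ that the two nodes can implement. The DF rate of \cite{LEG} is the smaller of
\begin{align*}
I(V;Y)-I(V;Z)&\le\tfrac12+\tfrac12I(V_2;X_2),\\
I(V_1;X_1|V_2)-I(V;Z)&\le\tfrac12+\tfrac12H(X_2|V_2).
\end{align*}
The first left side equals $\frac12I(V_2;X_2)+\frac12I(V;X_2|T)$. The second bound uses $I(V_1;X_1|V_2)\le I(V;T)+H(X_2|V_2)$. The right sides sum to at most $3/2$. So DF gives at most $3/4$, also with time sharing.

\subsection{The earlier formula for degraded subchannels}
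Let the inputs be binary, $Y_1=X_1$, and $Z$ constant. Let $Y=X_1$ if $X_1=X_2$, and let $Y$ be a fair bit otherwise. The expression in \cite[Remark 1]{AZV} equals $1$ for uniform $V_1=X_1=X_2$ and constant $U,V_2$. However, with $\epsilon=\Pr\{X_1\ne X_2\}$ we have $D_1\le1-\epsilon$ and $K_1\le h_2(\epsilon)$. By Corollary \ref{cor}, $C_s\le0.78$.

\subsection{The gap $\nu$ is attained in the limit}\label{sec:sharp}
Let $L=2$ and $Y_l=(Y_{1l},X_{2l})$.
\begin{itemize}
\item On subchannel 1 the source sends two cells of $w$ bits. The relay receives one of them, chosen at random, and its index. The relay has no input and the eavesdropper receives nothing.
\item On subchannel 2 the source sends two such cells and a bit $M$, and the relay receives all three. The relay names an index $A'\in\{0,1\}$ and guesses that cell. The eavesdropper receives $M\oplus A'$ if the guess is right, and the whole source input otherwise.
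\end{itemize}
Then $\nu=1$ and $\kappa_1=w$.

We claim that $\kappa_2\le w+o(1)$ as $w\to\infty$. Take independent inputs on subchannel 2 with $H(X_1|Z)>w$. Let $p$ be the probability of a wrong guess, and $\alpha$ the probability of the less likely value of $A'$. Since $I(X_1;X_2|Z)\le H(Z|X_1)$,
\[
H(X_1|Z)\le H(X_1|Z,X_2)+h_2(p)+h_2(\alpha).
\]
So $w-2<H(X_1|Z,X_2)\le(1-p)w$, and $p<2/w$. If $\alpha>0$, each cell differs from its most likely value with probability at most $p/\alpha$. Then $H(X_1|Z,X_2)\le2+2wp/\alpha$, which gives $\alpha<4/(w-4)$. The claim follows, and $R^*\le2w+o(1)$.

Now let the source repeat on subchannel 2 the uniform cells that it sent on subchannel 1 one use earlier, with a uniform $M$. The relay names the index and the cell that it received. The destination learns both cells and $M$, while the random index hides $M$. By \eqref{block}, $C_s\ge2w+1$.

Hence $C_s-R^*\to\nu$. With hidden noise, the bound \eqref{Rstar}, which only pools rates across subchannels, is no longer tight.

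\appendices
\section{Proof of Theorem \ref{th:up}}\label{app:up}
Order the pairs $s=(i,l)$ by time and then by subchannel. Put
\[
Q_s=Z_{<s},\qquad U_s=(Y_{1,<s},Z_{<s}),\qquad X_s=(X_{1s},X_{2s}).
\]
The pair $(Z_{<s},X_{2s})$ is a function of $Y_{1,<s}$, the relay's randomness, and the noise of the second factor in \eqref{law}. The last two are independent of $(W,X_1^n,Y_1^n)$. Therefore $X_{1s}$ and $X_{2s}$ are independent given $U_s$, and
\begin{equation}\label{nu}
H(Y_{1s}|X_{1s},Z_s,U_s)\le\nu_l .
\end{equation}
Also, $U_s\to X_s\to(Y_{1s},Y_s,Z_s)$ is a Markov chain.

\textbf{a)} We first treat the second term of \eqref{Rstar}. Since $W\to Y_1^n\to(Y^n,Z^n)$, \eqref{fano} gives
\begin{align}
nR-o(n)&\le I(W;Y_1^n|Z^n)\le H(Y_1^n,Z^n)-H(Z^n)\notag\\
&=\sum_s\big[H(Y_{1s},Z_s|U_s)-H(Z_s|Q_s)\big].\label{cut2}
\end{align}
Drop the index $s$. By \eqref{law} and the conditional independence of the inputs, $I(X_1;Z|Y_1,U)=0$. So
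\begin{multline*}
H(Y_1,Z|U)=I(X_1;Y_1|U)+H(Z|X_1,U)\\+H(Y_1|X_1,Z,U).
\end{multline*}
By \eqref{nu}, each term of \eqref{cut2} is at most
\[
I(X_1;Y_1|U)-I(UX_1;Z|Q)+\nu_l,
\]
which is in turn at most $\kappa_l+\nu_l$.

\textbf{b)} We now treat the first term. With $G_s=(Z_{<s},Y_{>s})$, a telescoping sum turns \eqref{fano} into
\[
nR-o(n)\le\sum_s\big[I(W;Y_s|G_s)-I(W;Z_s|G_s)\big].
\]
Put $T_s=(Y_{1s},X_{2s})$. No encoder observes $Y$ or $Z$, so $(W,G_s)\to T_s\to(Y_s,Z_s)$. By \eqref{order}, the terms with $l\in\mc A^c$ are nonpositive.

For $l\in\mc A$, expand $I(T_s;Y_s|Q_s)-I(T_s;Z_s|Q_s)$ by the chain rule in the order $Y_{>s},W,T_s$. All three resulting differences are nonnegative by \eqref{order}, and the middle one is our term. Drop the index $s$ and use $I(T;Y|Q)=I(X,Y_1;Y|Q)$, and the same for $Z$. Our term is then at most
\begin{multline*}
I(X;Y|Q)-I(X;Z|Q)\\+H(Y_1|X,Z,Q)-H(Y_1|X,Y,Q).
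\end{multline*}
Here $H(Y_1|X,Z,Q)=H(Y_1|X,Z,U)\le\nu_l$, by \eqref{nu}.

Finally, for each $l$ choose $i$ uniformly in $[n]$, and include it in $Q_l$ and $U_l$. Parts a) and b) bound $R-\nu-o(1)$ by both terms of \eqref{Rstar}, for the same admissible laws. Hence $R\le R^*+\nu$.

\section{The Upper Bound in Proposition \ref{prop}}\label{app:rig}
We need the following lemma, which is proved in Appendix \ref{app:lem}.

\begin{lemma}\label{lem}
Let $A=(A_1,\dots,A_N)$ have independent coordinates. Obtain $\tilde A$ by resampling each coordinate independently with probability $1/2$. Let $V$ and $\tilde V$ be the outputs of two independent uses of one finite channel, with inputs $A$ and $\tilde A$. Put $\chi=\sum_v\Pr\{V=v\}^2$. Then, for some index $j$ and some function $\varphi$,
\[
\Pr\{V\ne\varphi(A_j)\}\le40\big(\Pr\{V\ne\tilde V\}-\tfrac12+\chi\big).
\]
\end{lemma}

Write $\mathbf X=X_1^n$, and for a code put
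\[
n\bar R=I(\mathbf X;Y^n)-I(\mathbf X;Z^n).
\]
Since $Z$ is a function of $Y$, \eqref{fano} gives $R\le\bar R+o(1)$. By \eqref{lowb}, it suffices to bound $\bar R$ for codes with $\bar R\ge r-1$. Fix such a code.

The block has $N=nP$ probes $j$ and $N$ checks $k$. Let $A_j$ and $c_j$ be the drawn address and the weight of probe $j$. Let $A_k'$ and $c_k'$ be the named address and the weight of check $k$.

Let $\omega$ consist of the drawn addresses, the drawn tags and the relay's randomness. It is independent of $\mathbf X$, and $(\mathbf X,\omega)$ determines all signals. Let $p$ be the expected fraction of bad uses, and $\psi$ the expected average score.

Let $\Theta$ list, for each use, whether it is good and all its drawn and named tags. It takes $n\gamma$ bits and determines all weights. We bound several entropies below by the expected length of a description. In each case, the length of a part is determined by the conditioning and the earlier parts.

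\textbf{a)} We first bound the rate. We have $I(\mathbf X;Y^n)\le H(Y_1^n|\omega)$, and $Z^n$ is a function of $(Y_1^n,\omega)$. Using $H(Z^n)\ge H(Z^n|\omega)$, we get
\[
n\bar R\le H(Y_1^n|Z^n,\omega)+H(Z^n|\mathbf X).
\]
Given $\omega$ and $Y_1^{i-1}$, the relay input and the pad at time $i$ are known. In a bad use, $Z_i$ reveals $Y_{1i}$. In a good use, it leaves unknown at most $P$ probe cells, $P(q-1)$ check cells and $\Delta\phi_i$ bits of $S$. Thus
\[
H(Y_1^n|Z^n,\omega)\le n\big[(1-p)Pqw+\Delta\psi\big].
\]
Given $\mathbf X$ and $\Theta$, the output $Z_i$ is determined by the pad in a good use, and by the drawn addresses in a bad use. Thus
\[
H(Z^n|\mathbf X)\le n\gamma+N\log q.
\]
It follows that
\begin{equation}\label{rate}
\bar R\le r+\Delta\psi+\gamma.
\end{equation}
Since $\bar R\ge r-1$ and $\psi\le1$, it also follows that
\begin{align}
pPqw&\le\Gamma,\label{tight1}\\
H(Y_1^n|\omega)&\ge n(Pqw-\Gamma),\label{tight2}\\
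H(Z^n|\mathbf X)&\ge N\log q-n\Gamma.\label{tight3}
\end{align}
By \eqref{tight1}, the addresses drawn in bad uses take at most $n\Gamma$ bits on average.

\textbf{b)} We next show that the named addresses change little more often than the drawn ones. Run the relay a second time on the same $\mathbf X$. Resample each drawn address independently with probability $1/2$, and use fresh tags and fresh relay randomness. Mark the second run by a tilde. Then $(\omega,\tilde\omega)$ is independent of $\mathbf X$, and each run has the original law.

Let $d_i$ and $d_i'$ count the ports on which the drawn and the named addresses, respectively, differ at time $i$. Given $\omega$, $\tilde\omega$ and the past of both runs, both relay inputs are known. To describe $(Y_{1i},\tilde Y_{1i})$, we give:
\begin{itemize}
\item two bits saying which runs are good, and the strings $M,S$;
\item the $P+d_i$ probe cells that are received;
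\item the $Pq-P-d_i'$ check cells guessed in neither run;
\item the at most $2P$ other check cells, if either run is bad.
\end{itemize}
Therefore
\begin{align*}
H(Y_1^n|\omega)&\le H(Y_1^n,\tilde Y_1^n|\omega,\tilde\omega)\\
&\le n(2+P\log q+\Delta+Pqw+4pPw)\\
&\qquad+w\sum_i\E(d_i-d_i').
\end{align*}
Now use \eqref{tight1}, \eqref{tight2} and $\E d_i\le P/2$. We obtain
\begin{equation}\label{lip}
\sum_k\Pr\{A_k'\ne\tilde A_k'\}\le\frac N2+\frac{n(6\Gamma+P\log q)}{w}=\frac N2+\frac nu.
\end{equation}

\textbf{c)} We now show that most named addresses are determined by one drawn address. Let $F_k$ be the first unit of $A_k'$. As $c_k'\le m$, the pads contain every $F_k$, and $Nm$ other units. Hence
\[
H(Z^n|\mathbf X)\le n\gamma+n\Gamma+Nmu+\sum_kH(F_k|\mathbf X).
\]
With \eqref{tight3}, this gives $\sum_kH(F_k|\mathbf X)\ge Nu-3n\Gamma$.

Given $\mathbf X=x$, let $\chi_k$ be the collision probability of $A_k'$, and $p_k$ the largest probability of a value of $F_k$. Then $\chi_k\le p_k$ and $H(F_k|\mathbf X=x)\le1+(1-p_k)u$. So
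\begin{equation}\label{coll}
\sum_k\E\chi_k\le(N+3n\Gamma)/u\le4n\Gamma/u.
\end{equation}

Apply Lemma \ref{lem} to each $A_k'$, conditionally on $\mathbf X$. We get a probe $\rho(k)$ and a function $\varphi_k$, both depending only on $\mathbf X$. Let $\mc E=\{k:A_k'\ne\varphi_k(A_{\rho(k)})\}$. By \eqref{lip} and \eqref{coll},
\begin{equation}\label{err}
\E|\mc E|\le200\,n\Gamma/u.
\end{equation}

\textbf{d)} We show that $\rho$ is close to a bijection that preserves weights. Call a probe $j$ \emph{deficient} if it has no preimage under $\rho$, or if it has exactly one preimage $k$ and $c_k'>c_j$. Let $\mc D$ be the set of deficient probes.

To describe $Z^n$ given $\mathbf X$, we first give $\Theta$, the addresses drawn in bad uses, the set $\mc E$, and $A_k'$ for $k\in\mc E$. Then, for each probe $j$, we give:
\begin{itemize}
\item all $m+1$ units of $A_j$, if $j\notin\mc D$;
\item the last $c_j$ units of $A_j$, if $j$ has no preimage;
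\item in the remaining case, these $c_j$ units and the first $m+1-c_k'$ units of $\varphi_k(A_j)$.
\end{itemize}
This determines all pads, and a deficient probe costs at most $m$ units. Thus
\[
H(Z^n|\mathbf X)\le n\gamma+n\Gamma+N+(\E|\mc E|+N)\log q-u\,\E|\mc D|.
\]
By \eqref{tight3} and \eqref{err}, $\E|\mc D|\le204(m+1)n\Gamma/u$.

Suppose that $n_0$ probes have no preimage. Then at most $2n_0$ checks share their image with another check. Changing $\rho$ on these checks gives a bijection $\rho^*$, which still depends only on $\mathbf X$.

At most $2|\mc D|$ checks have $c_k'>c_{\rho^*(k)}$, and each excess is at most $m$. Since $\sum_kc_k'=\sum_jc_j$, at most $2m|\mc D|$ checks have $c_k'<c_{\rho^*(k)}$. Call $k$ \emph{faulty} if $c_k'\ne c_{\rho^*(k)}$. The expected number of faulty checks is at most
\begin{equation}\label{faulty}
2(m+1)\E|\mc D|\le408(m+1)^2n\Gamma/u=n/t.
\end{equation}

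\textbf{e)} We finally construct an action of the free group on $[n]$. Put $\pi_gi=i'$ if $\rho^*$ maps the check on port $(g,+)$ at time $i$ to the probe on the same port at time $i'$. Extend each $\pi_g$ to a permutation of $[n]$, as a function of $\mathbf X$.

A weight determines the sign and the label, and so the port. Hence, if that check is not faulty,
\[
\theta_g(i)=\tau(\pi_gi),\qquad\theta_{g,h}(i)=\theta_h(\pi_gi)\quad\text{for all }h.
\]
The drawn tags are independent of $\mathbf X$, and so of the permutations. Tags at two distinct times coincide with probability $1/t$.

For random permutations, let $d(\cdot,\cdot)$ be the expected fraction of points at which they differ. It satisfies the triangle inequality and is invariant under multiplication on either side. By \eqref{faulty}, the identity $\theta_{g,h}(i)=\tau(\pi_h\pi_gi)$ fails on an expected fraction at most $2/t$ of the times. So \eqref{rel} gives
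\[
d(\pi_h\pi_g,\pi_{h'}\pi_{g'})\le5/t\quad\text{whenever }hg=h'g'.
\]

Put $\sigma_g=\pi_e^{-1}\pi_g$, so that $\sigma_e$ is the identity. Apply the last bound to $he=eh$ and to $hg=e(hg)$. For $g,h,hg\in\mc V$, this gives
\[
d(\sigma_h\sigma_g,\sigma_{hg})\le10/t.
\]
Let $\sigma^*$ be the action in which each generator $s$ acts as $\sigma_s$. Then $d(\sigma^*_{s^{-1}},\sigma_{s^{-1}})\le10/t$. Induction along prefixes gives $d(\sigma^*_g,\sigma_g)\le20|g|/t$ for $g\in\mc K$.

The events $\theta_g(i)=\theta_e(i)$ and $\sigma_gi=i$ differ only through a faulty check or a coincidence of tags. So they differ on an expected fraction at most $3/t$ of the times. Every realization of $\sigma^*$ is a finite action, and its value is at most $\val$. By \eqref{t},
\[
\psi\le\val+\frac1t\sum_{g\in\mc K}(20|g|+3)\le\val+\frac\delta2.
\]
With \eqref{rate} and $\gamma\le\delta\Delta/2$, we obtain $\bar R\le r+\Delta(\val+\delta)$.

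\section{Proof of Lemma \ref{lem}}\label{app:lem}
Let $\mathbf e_V$ be the unit vector indexed by $V$, and let $F=\E[\mathbf e_V|A]$. Take the orthogonal decomposition $F=\sum_{I\subseteq[N]}F_I$ \cite[Ch.~8]{OD}, and put $a_I=\E\|F_I\|^2$. Then $a_\emptyset=\chi$ and $\sum_Ia_I\le1$.

Write $a_j=a_{\{j\}}$ and $\beta=1-\sum_ja_j$, so that $\chi\le\beta$. We have
\[
\Pr\{V=\tilde V\}=\sum_I2^{-|I|}a_I\le\chi+\frac{1-\beta}2+\frac\beta4 .
\]
Hence $\beta\le4(\Pr\{V\ne\tilde V\}-\frac12+\chi)$.

Fix $I\subseteq[N]$, and put $f=\E[\mathbf e_V|A_I]$ and $g=\E[\mathbf e_V|A_{I^c}]$. These are independent probability vectors, and $\E\langle f,g\rangle=\chi$. Moreover $\E\|f\|^2\ge\chi+\sum_{j\in I}a_j$, and likewise for $g$. Thus
\[
\E\|\mathbf e_V-f-g\|^2=1-\E\|f\|^2-\E\|g\|^2+2\chi\le\beta.
\]
Since $f$ and $g$ are nonnegative and have norm at most one,
\begin{align*}
\|f\|^2\|g\|^2&\le f_V^2g_V^2+\sum_{v\ne V}(f_v^2+g_v^2)\\
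&\le\langle f,g\rangle+\|\mathbf e_V-f-g\|^2.
\end{align*}
Taking expectations and using independence,
\[
\Big(\sum_{j\in I}a_j\Big)\Big(\sum_{j\notin I}a_j\Big)\le\chi+\beta\le2\beta.
\]
Averaging over a uniform $I$ gives $(1-\beta)^2-\sum_ja_j^2\le8\beta$. Therefore
\[
\max_ja_j\ge\sum_ja_j^2\ge1-10\beta.
\]
For a maximizing $j$, let $\varphi(A_j)$ be the most likely value of $V$ given $A_j$. It is correct with probability at least $\E\|\E[\mathbf e_V|A_j]\|^2\ge a_j\ge1-10\beta$. This proves the lemma.

\end{document}
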